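# Trading Horn Clauses for Actions in Hybrid-Dynamic First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-dynamic first-order logic has two forms of recursion: that of Horn programs, and the iteration of actions, which may also occur in queries. We ask when the second can replace the first. A program and a query are *rewritable* if finitely many queries, evaluated without the program, give the same verdict on every finite description of the worlds and their relations. We consider finite programs whose clauses conclude no nominal equations or relations. Fix finitely many sorts and operation symbols, including a nominal constant, and let the relation symbols be part of the input. We prove that rewritability is decidable if and only if (a) all nominal operations are constants, and (b) the ground hybrid terms of rigid sort are finite in number and contain no flexible symbol. In that case, when a rewriting exists, we compute one with as few variables per query as possible. The algorithm rests on a general covering theorem for homomorphism-closed properties definable in monadic second-order logic. The same theorem decides whether a monadic Datalog query, a regular query, or the complement of a finite-domain constraint satisfaction problem is equivalent to a union of conjunctive regular path queries.

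**Keywords:** Hybrid logic, Dynamic logic, Horn clause, Query rewriting, Regular path query

## 1 Introduction

A specification of a reconfigurable system often combines general rules with facts about one particular network of configurations. The rules stay fixed while the facts change. It is then useful to compile the rules away, so that a question about the system can be answered by inspecting the facts alone.

Găină and Ţuţu [17] introduced a logic, HDFOLS, in which the rules are Horn clauses and the questions are queries. They proved that programs have initial models and satisfy Herbrand's theorem. Their queries may contain *actions*, which are regular expressions over the transition relations. A query can therefore do some of the work of a recursive program. For example, under the clauses
$$p(o),\qquad {\downarrow}z\cdot\big(p(z)\Rightarrow[\lambda]\,{\downarrow}y\cdot p(y)\big),$$
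the query $\exists x\cdot p(x)\wedge\mathit{fault}(x)$ can be replaced by $\exists x\cdot\lambda^*(o,x)\wedge\mathit{fault}(x)$, which needs no program. If the second clause also requires a fact $\mathit{safe}(z)$, no such replacement exists, because a query can inspect only boundedly many of those facts.

The shape of the clauses does not settle the matter. Derivations with the clause $p(x)\wedge\lambda(x,y)\wedge\mu(y,y)\Rightarrow p(y)$ inspect unboundedly many loops. Yet if the only other recursive clause is $p(x)\wedge(\lambda;\mu;\mu)(x,y)\Rightarrow p(y)$, then the action $(\lambda;\mu;\mu)^*$ accounts for both.

In this paper, we ask whether one can decide that a program can be traded for actions. We consider finite *frame-preserving* programs. Their hypotheses may use any atoms and actions, but their conclusions concern only the data held by configurations. With the sorts and operation symbols fixed, and the relation symbols given as input, the answer is as follows.

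- The problem is decidable if worlds are named by constants only, and the ground terms for shared data are finite in number and contain no flexible symbol. The local data may be infinite.
- It is undecidable in every other case. One nominal constant and one unary operation on worlds already suffice.

The positive half is the main contribution. In database terms, it asks for equivalence to a union of conjunctive regular path queries, where neither the size of the queries nor their regular languages are given. We first reduce the languages to a computable finite list. We then show that, on a tree-like frame, any correct query can be replaced by one that follows the tree. This turns rewritability into a boundedness question about sets of tree nodes.

Section 2 recalls the logic and defines rewritings. Section 3 proves the covering theorem, which Section 4 applies to Horn programs, Datalog and constraint satisfaction. Section 5 contains the negative results. Sections 6 and 7 discuss earlier work and remaining questions.

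## 2 Programs, descriptions and rewritings

We recall what is needed from [17]. All signatures are finite and contain a nominal constant $o$. Data sorts may have empty carriers.

**Signatures and models.** A signature $\Delta=(\Sigma^n,\Sigma^r\subseteq\Sigma)$ consists of a single-sorted first-order signature $\Sigma^n$ of *nominals*, a many-sorted signature $\Sigma$ of data, and a subsignature $\Sigma^r$ of *rigid* sorts and symbols. The rest of $\Sigma$ is *flexible*. A *frame* is a $\Sigma^n$-model $W$, and its elements are *worlds*. A model $(W,M)$ assigns a $\Sigma$-model $M_w$ to each world, all with the same $\Sigma^r$-reduct.

**Terms and atoms.** *Hybrid terms* are formed like $\Sigma$-terms, except that each flexible operation takes a nominal term as an extra argument. A term of flexible sort belongs to one nominal, whereas a term of rigid sort may be used at any nominal. Using worlds in place of nominals gives the *hybrid-term model* $(W,T^W)$. The *nominal atoms* are the equations and relations over $\Sigma^n$. The *hybrid atoms* are the equations and relations between hybrid terms. A *proposition* is a flexible relation symbol $p$ without data arguments, and $p(k)$ says that it holds at $k$.

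**Actions.** The binary nominal relations are called *modalities*. *Actions* are built from them by composition, union and reflexive-transitive closure. An *action relation* $\mathfrak a(k,k')$ says that $\mathfrak a$ leads from $k$ to $k'$.

**Clauses and queries.** Clauses are required to hold at all worlds. Every Horn clause of [17] is effectively equivalent to one of the form
$$\forall X\cdot\textstyle\bigwedge H\Rightarrow\rho,$$
where $X$ consists of nominal and rigid variables, $H$ is a finite set of atoms and action relations, and $\rho$ is an atom. To obtain it, prefix the clause by $\forall z\cdot @_z$ and push the retrieve operator inwards. Store and next become substitutions, and $@_k[\mathfrak a]\gamma$ becomes $\forall y\cdot\mathfrak a(k,y)\Rightarrow @_y\gamma$. We use this form throughout and omit $\forall X$.

A *program* is a finite set of clauses. It is *frame-preserving* if all its conclusions are hybrid atoms. A *query* is a sentence $\exists X\cdot\bigwedge E$, where $E$ is a finite set of atoms and action relations. It is *nominal* if it uses only $\Sigma^n$.

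**Theorem 1 (Initiality and Herbrand's theorem [17]).** *Every set of Horn clauses has an initial model. It entails a query if and only if that model satisfies the query.*

**Descriptions.** A *description* $F$ is a finite set of ground nominal atoms over $\Sigma^n$ extended with finitely many new constants. Its initial frame $W^F$ consists of the ground nominal terms modulo the equations of $F$, with the least relations that satisfy $F$. A nominal query follows from $F$ exactly when it holds in $W^F$. If all nominal operations are constants, then the frames $W^F$ are, up to isomorphism, exactly the finite frames.

**Definition 2 (Rewriting).** A *rewriting* of a program $\Gamma$ and a query $q$ is a finite set $R$ of nominal queries such that, for every description $F$,
$$\Gamma\cup F\models q\quad\text{if and only if}\quad F\models r\ \text{ for some } r\in R.$$
The pair $(\Gamma,q)$ is *rewritable* if it has a rewriting.

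Nominal answer variables are covered by this definition. They can be treated as additional constants, whose values are fixed by equations in $F$.

**Definition 3 (Static basis).** A *basis* is a signature without relation symbols. A signature is *over* a basis if it adds only relation symbols to it. A basis is *static* if

1. all its nominal operations are constants;
2. no ground hybrid term of rigid sort contains a flexible symbol; and
3. there are only finitely many ground $\Sigma^r$-terms.

For instance, every basis with only constant nominals and no rigid sorts is static.

We call a frame-preserving program *propositional* if it has no rigid variables and all its hybrid atoms are propositions. On each frame, such a program has a *least valuation*. It makes $p$ true at $w$ exactly when $p(w)$ has a finite derivation from instances of the clauses.

**Fact 4.** *Let $\Gamma$ be propositional, and let $q$ be a query over $\Sigma^n$ and the propositions. Then $\Gamma\cup F\models q$ if and only if $q$ holds in $W^F$ under the least valuation.*

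Indeed, that valuation turns the hybrid-term model over $W^F$ into a model of $\Gamma\cup F$. Conversely, the homomorphism from $W^F$ to the frame of any other model preserves nominal atoms and action relations, and hence derivations.

## 3 Covering by queries

In this section, $\sigma$ is a finite signature of constants and relations, and all structures are finite. We fix a sentence $\varphi$ of monadic second-order logic (MSO) whose class $Q$ of finite models is *closed under homomorphisms*: if $A\in Q$ and $A\to B$, then $B\in Q$.

**Steps.** It costs nothing to allow somewhat more general actions. A *step* is a finite set of relational atoms with arguments among $x,y$, at least one of which contains both variables. Fix a finite set $\Lambda$ of steps. A *walk* labelled $\lambda_1\cdots\lambda_\ell\in\Lambda^*$ is a sequence $a_0,\dots,a_\ell$, possibly with repetitions, in which each $(a_{j-1},a_j)$ satisfies $\lambda_j$. Actions are now regular expressions over $\Lambda$, and $\mathfrak a(a,b)$ holds if some walk from $a$ to $b$ has its label in the language of $\mathfrak a$.

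With the steps $\{\lambda(x,y)\}$ we obtain the nominal queries of Section 2, that is, conjunctive regular path queries with relational atoms and equations. Adding the steps $\{\lambda(y,x)\}$ gives their two-way version. A query is *sound* if all its finite models belong to $Q$.

**Tools.** We use three known results.

- **(T1)** On finite words and finite ranked trees, MSO-definability and regularity effectively coincide. In particular, MSO validity is decidable there (see [9]).
- **(T2)** An *MSO transduction* defines a structure from a fixed number of copies of the nodes of a labelled tree, using MSO formulas for the domain, equality, relations and constants. Every MSO formula about the output effectively translates into an MSO formula about the input [9].
- **(T3)** Given an MSO formula $\psi(N)$, it is decidable whether there is an $n$ such that every finite tree over a given ranked alphabet has a set $N$ of at most $n$ nodes satisfying $\psi$. This is a case of the decidability of boundedness for cost monadic logic on finite trees [7].

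Action relations are MSO-definable, since the transitive closure of an MSO-definable binary relation is MSO-definable.

### 3.1 Basic queries

For a non-empty word $u=\lambda_1\cdots\lambda_\ell$, the *path* $P_u$ has elements $0,\dots,\ell$ and exactly the tuples prescribed by each $\lambda_j$ for $(j-1,j)$. Its endpoints $0$ and $\ell$ are distinguished. For a structure $C$ and elements $a,b$, possibly equal, let $C+_{a,b}u$ be obtained by adding a fresh copy of $P_u$ and identifying its endpoints with $a$ and $b$.

Write $u\sim v$ if $P_u$ and $P_v$, with their endpoints, satisfy the same MSO sentences up to the quantifier rank of $\varphi$.

**Lemma 5 (Exchange of paths).** *The relation $\sim$ has finitely many classes, which are regular and can be computed. If $u\sim v$, then $C+_{a,b}u\in Q$ if and only if $C+_{a,b}v\in Q$.*

*Proof.* One can compute a finite list that contains every sentence of the given rank up to equivalence. Since $u\mapsto P_u$ is a transduction, each sentence in the list defines a regular set of words, by (T1) and (T2). This proves the first claim.

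For the second, consider the MSO Ehrenfeucht–Fraïssé game on the two structures. Duplicator copies moves on $C$ and follows her winning strategy for $P_u,P_v$ on the paths. In a set move, an endpoint belongs to the set when the corresponding element $a$ or $b$ does. The two strategies agree on the endpoints. Every tuple comes from $C$ or from the path, so the combined strategy wins. ∎

Choose actions $\mathfrak a_1,\dots,\mathfrak a_m$ denoting the classes, and a word $u_i$ in each class. No symbols for the empty word or the empty language are needed: by induction on regular expressions, $L\setminus\{\varepsilon\}$ is either empty or denoted by an action for every regular $L$. A query is *basic* if its actions are among the $\mathfrak a_i$. Up to renaming, there are finitely many basic queries with a given number of variables.

An *expansion* of a query is obtained by choosing a word for each action relation. Its elements are the variables and constants, modulo the equations of the query and the identifications required by empty words. It has the relational atoms of the query and a fresh path for each non-empty word chosen. A structure satisfies the query exactly when some expansion maps to it. Hence a query is sound exactly when all its expansions belong to $Q$.

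For a basic query $q$, let $C(q)$ be the expansion that uses the words $u_i$.

**Lemma 6 (Basic queries suffice).**

1. *A basic query $q$ is sound if and only if $C(q)\in Q$.*
2. *A structure that satisfies a sound query also satisfies a sound basic query with the same variables.*

*Proof.* Any expansion of a basic query $q$ is obtained from $C(q)$ by exchanging paths one at a time. Lemma 5 gives the first claim.

For the second, let $q$ be sound and let $E\to B$, where $E$ is an expansion of $q$. Replace each action relation of $q$ by an equation if its chosen word is empty, and otherwise replace its action by the $\mathfrak a_i$ that contains the word. The result is a basic query $q'$ that also has $E$ as an expansion. Thus $B\models q'$. Since $E\in Q$, Lemma 5 gives $C(q')\in Q$, so $q'$ is sound. ∎

It remains to decide whether a bounded number of variables is enough. One might try to select a set of elements of a structure, join every pair by all the paths $u_i$ that the structure warrants, and evaluate $\varphi$ on the result. This adds quadratically many elements, so it is not an MSO transduction. We show next that, on tree-like structures, a linear number of pairs is enough.

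### 3.2 Skeletons

**Codes.** Fix a finite set $K$ of names. A *code* is a finite rooted tree $t$ with at most two ordered children per node. Each node is labelled by a $\sigma$-structure whose carrier is a subset of $K$, and adjacent labels give each constant the same value. The structure $B(t)$ is the disjoint union of the labels, with equal names at adjacent nodes identified. The *bag* of a node is the image of its label in $B(t)$.

Every tuple of $B(t)$ comes from a label, and the nodes whose bags contain a given element form a connected set. The map $t\mapsto B(t)$ is a transduction. This is the usual encoding of tree decompositions. If $\sigma$ has $c$ constants, every structure of tree-width at most $k$ has a code with $2(k+1+c)$ names.

**Markings.** A *marking* of $t$ is a set $N$ of nodes that contains the root. For $\nu\in N$, let $\nu^\uparrow$ be its nearest marked proper ancestor, or $\nu$ itself if $\nu$ is the root. The *ports* of $\nu$ are the elements of the bags of $\nu$ and $\nu^\uparrow$. Let $S$ be the union of the marked bags.

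**Definition 7 (Skeleton).** The *skeleton* $\mathrm{sk}(t,N)$ is the basic query with a variable $x_a$ for each $a\in S$ and the following conjuncts:

- $x_a=c$, whenever the constant $c$ has value $a$;
- the relational atoms contributed by the labels of the marked nodes;
- $\mathfrak a_i(x_a,x_b)$, whenever $a,b$ are ports of the same marked node and $B(t)\models\mathfrak a_i(a,b)$.

The skeleton has at most $|K||N|$ variables and holds in $B(t)$.

**Lemma 8 (Definability of soundness).** *One can compute an MSO formula that holds of a code $t$ and a marking $N$ exactly when $\mathrm{sk}(t,N)$ is sound.*

*Proof.* We build a structure $C'$ from $(t,N)$. Start with $S$, represented by pairs of a marked node and a name, and with the constants and tuples of the marked labels. Each port of a marked node $\nu$ has an address, consisting of a name and a bit that selects $\nu$ or $\nu^\uparrow$. For every marked $\nu$, every ordered pair of addresses denoting ports $a,b$, and every $i$ with $B(t)\models\mathfrak a_i(a,b)$, attach a path $P_{u_i}$ from $a$ to $b$.

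The number of elements created for one node is bounded independently of $t$. The identification of names, the map $\nu\mapsto\nu^\uparrow$, and the relations $\mathfrak a_i$ on $B(t)$ are MSO-definable in $(t,N)$. Therefore $(t,N)\mapsto C'$ is a transduction, and (T2) gives a formula expressing $C'\models\varphi$.

The structure $C'$ differs from $C(\mathrm{sk}(t,N))$ only by repeating some paths. There are homomorphisms in both directions, so Lemma 6(1) completes the proof. ∎

The next proposition is the central step. It applies to a query of any shape, whose walks may cross each other and move up and down the tree.

**Proposition 9 (Small skeletons).** *Let $q$ be a sound query with $v$ variables and $e$ relational atoms. If $B(t)\models q$, then $t$ has a marking $N$ with $|N|\le 2(v+e+1)$ such that $\mathrm{sk}(t,N)$ is sound.*

*Proof.* Fix a satisfying assignment and a witnessing walk for each action relation. Select the root, a node containing the value of each variable, and a node contributing the tuple for each relational atom. Let $N$ be the closure of these nodes under least common ancestors. This closure at most doubles their number.

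*Claim 1. If $D$ is a connected component of $t\setminus N$, then the elements of $S$ that occur in bags of $D$ are all ports of one marked node.*

The parent $\nu_0$ of the top node of $D$ is marked. Suppose that two distinct marked nodes have their parents in $D$. Neither is an ancestor of the other, because $D$ is connected and unmarked. Their least common ancestor then lies on the path between their parents, and hence in $D$. This contradicts the closure of $N$.

So, apart from $\nu_0$, at most one marked node $\nu_1$ is adjacent to $D$, and then $\nu_1^\uparrow=\nu_0$. An element that occurs both in $D$ and in a marked bag occurs, by connectedness, in the bag of $\nu_0$ or $\nu_1$. It is therefore a port of $\nu_1$, or of $\nu_0$ if there is no $\nu_1$. This proves Claim 1.

The witnessing walks begin and end in $S$. Cut the non-empty ones at every visit to $S$. This produces *segments* $a_0,\dots,a_\ell$ with $\ell\ge1$, whose endpoints lie in $S$ and whose inner elements do not.

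*Claim 2. The endpoints of each segment are ports of one marked node.*

Each step has an atom containing both variables. Hence, for each $j$, some node $\mu_j$ has $a_{j-1}$ and $a_j$ in its bag. If one of these nodes is marked, then $\ell=1$ and the claim holds. Otherwise, consider an inner element $a_j$. The nodes containing it are connected and unmarked, so $\mu_j$ and $\mu_{j+1}$ lie in the same component of $t\setminus N$. All the $\mu_j$ thus lie in one component, and Claim 2 follows from Claim 1.

Now let $C=C(\mathrm{sk}(t,N))$, and identify each $x_a$ with $a$. Form $C_1$ from $C$ by attaching, for each segment, a fresh path with the same endpoints and label. Form $C_2$ in the same way, but replace each label by its representative $u_i$. Then:

| | | |
|---|---|---|
| 1 | $C_1\models q$ | the equations and relational atoms hold in $C$, and the new paths reassemble the walks |
| 2 | $C_1\in Q$ | since $q$ is sound |
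| 3 | $C_2\in Q$ | by Lemma 5, one path at a time |
| 4 | $C_2\to C$ | by Claim 2, each added path duplicates a path of $C$ |
| 5 | $C\in Q$ | by closure under homomorphisms |
| 6 | $\mathrm{sk}(t,N)$ is sound | by Lemma 6(1) ∎ |

A *cover* of a set $T$ of codes is a finite set of sound queries such that every $B(t)$, for $t\in T$, satisfies one of them.

**Theorem 10 (Covering).** *There is an algorithm that takes $\sigma$, $\Lambda$, a regular set $T$ of codes, and an MSO sentence $\varphi$ whose finite models are closed under homomorphisms, and decides whether $T$ has a cover. If so, it computes a cover in which the largest number of variables of a query is as small as possible.*

*Proof.* We claim that $T$ has a cover if and only if

> $(*)$ there is an $n$ such that every $t\in T$ has a marking $N$ with $|N|\le n$ and $\mathrm{sk}(t,N)$ sound.

A cover is finite, so it yields $(*)$ by Proposition 9. Conversely, the skeletons given by $(*)$ are sound basic queries with at most $|K|n$ variables. There are finitely many of them up to renaming, and they form a cover.

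By (T1) and Lemma 8, the condition "$t\notin T$, or $N$ is a marking with a sound skeleton" is effectively MSO-definable. Hence (T3) decides $(*)$.

Suppose that $(*)$ holds. For $v=0,1,\dots$, compute the set $R_v$ of sound basic queries with at most $v$ variables, using Lemma 6(1). Test whether $R_v$ is a cover, using (T1) and (T2). By Lemma 6(2), the test succeeds exactly when some cover has at most $v$ variables per query. Return the first $R_v$ that passes. ∎

## 4 Decidability

To apply Theorem 10 to a program, we first remove the data and then make the frames tree-like.

**Proposition 11 (Elimination of data).** *Given a frame-preserving program $\Gamma$ and a query $q$ over a static basis, one can compute a propositional program $\Gamma'$, with the same nominal signature and a proposition $\mathit{goal}$, such that for every description $F$,*
$$\Gamma\cup F\models q\quad\text{if and only if}\quad\Gamma'\cup F\models\mathit{goal}(o).$$

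*Proof.* Write $q=\exists X\cdot\bigwedge E$. Let $\Gamma_1$ extend $\Gamma$ with the clause $\bigwedge E\Rightarrow\mathit{goal}(o)$, where $\mathit{goal}$ is new. Then $\Gamma\cup F\models q$ exactly when $\Gamma_1\cup F\models\mathit{goal}(o)$.

Since the basis is static, the ground $\Sigma$-terms of rigid sort form a finite set $D$ of $\Sigma^r$-terms. Instantiate the rigid variables of $\Gamma_1$ with members of $D$ in all possible ways. No resulting subterm of rigid sort contains a flexible symbol, since replacing its nominal variables by $o$ would contradict Definition 3(2). Each hybrid atom therefore says that a ground $\Sigma$-atom $\alpha$ holds at a single nominal $k$. For rigid relations we take $k=o$.

Let $\mathcal A$ consist of these atoms $\alpha$, the atom $\mathit{goal}$, and all ground $\Sigma^r$-atoms. This set is finite. Regard its members as propositions, and let $\Gamma'$ consist of:

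1. the instantiated clauses;
2. the clauses $\bigwedge_{\beta\in A}\beta(x)\Rightarrow\alpha(x)$, for all $A\subseteq\mathcal A$ and $\alpha\in\mathcal A$ such that $A$ entails $\alpha$ in first-order logic;
3. the clauses $\alpha(x)\Rightarrow\alpha(y)$, for all ground $\Sigma^r$-atoms $\alpha$.

The entailments in item 2 are decidable by congruence closure.

Every model of $\Gamma_1$ induces a valuation of $\mathcal A$ on its frame that satisfies $\Gamma'$. Conversely, take a valuation on a frame $W$ that satisfies $\Gamma'$. Let $M_w$ be the initial $\Sigma$-model of the atoms true at $w$. By item 2, it satisfies exactly those members of $\mathcal A$. By item 3, all the $M_w$ have the same rigid reduct, whose elements are the values of the terms in $D$. By item 1, $(W,M)$ is a model of $\Gamma_1$. Both constructions keep the frame and the truth of $\mathit{goal}$. ∎

**Proposition 12 (Tree-like frames).** *Suppose that all nominal operations are constants, and let $\Gamma'$ be propositional. Let $Q$ be the class of finite frames on which $\mathit{goal}(o)$ is derivable. Then $Q$ is closed under homomorphisms and effectively MSO-definable. Moreover, one can compute $k$ such that every member of $Q$ receives a homomorphism from a member of tree-width at most $k$.*

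*Proof.* Homomorphisms preserve derivations. The MSO sentence says that every valuation satisfying $\Gamma'$ satisfies $\mathit{goal}(o)$.

Take $W\in Q$ and a finite derivation tree of $\mathit{goal}(o)$. Each node $\delta$ is an instance of a clause, with one child for each propositional hypothesis. Let $V_\delta$ be the set of values of its variables and of the constants.

Build a frame $U$ from disjoint copies of the sets $V_\delta$, with two kinds of identification. All copies of the value of a constant are identified. The world in the conclusion of a node is identified with its copy at the parent. Add the nominal relations required by each instance. For each action relation in an instance, choose a witnessing walk in $W$ and, if it is non-empty, add a fresh path with the same label. Equations and empty walks need no attention, since equal worlds of $V_\delta$ have the same copy.

The derivation can be repeated in $U$, so $U\in Q$. Sending copies to their originals, and paths to the chosen walks, is a homomorphism $U\to W$. The copies of the $V_\delta$, arranged along the derivation, form a tree decomposition of $U$ without the paths. Each path is accommodated by a chain of bags with at most two additional elements. The width is thus bounded in terms of the number of constants and the number of variables in a clause. ∎

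**Theorem 13 (Decidability of rewritability).** *It is decidable whether a frame-preserving program and a query over a static basis are rewritable. If they are, one can compute a rewriting in which the largest number of variables of a query is as small as possible.*

*Proof.* Compute $\Gamma'$, $Q$ and $k$ by Propositions 11 and 12. By Fact 4, a rewriting is a finite set of nominal queries whose disjunction defines $Q$ on finite frames. Choose enough names to encode all frames of tree-width at most $k$, and let $T=\{t\mid B(t)\in Q\}$. This set is effectively regular by (T1) and (T2).

Every rewriting is a cover of $T$. Conversely, every member of $Q$ receives a homomorphism from some $B(t)$ with $t\in T$. Since queries are preserved by homomorphisms, every cover is a rewriting. Apply Theorem 10. ∎

Theorem 10 also applies outside hybrid logic. In the next statement, Datalog has no negation or inequality, answer variables are treated as constants, and a *path union* is a finite union of conjunctive regular path queries. These may be taken to be one-way throughout, or two-way throughout.

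**Corollary 14.** *The following problems are decidable over finite structures.*

1. *Given a Datalog query $P$ and an MSO sentence $\varphi$ that is preserved by homomorphisms, is there a path union that is implied by $P$ and implies $\varphi$?*
2. *Is a given monadic Datalog query, regular query [21], or nested monadically defined query [22] equivalent to a path union?*
3. *Given a finite relational structure $A$, does a path union define the class of structures with no homomorphism to $A$?*

*Proof.*

[1] The proof trees of $P$ effectively form a regular set $T$ of codes, and $P$ holds in a structure exactly when some $B(t)$ with $t\in T$ maps to it [6]. The required unions are the covers of $T$.

[2] Each of these languages translates effectively into both Datalog and MSO, so item 1 applies.

[3] The class is MSO-definable and closed under homomorphisms. It is decidable whether it is definable in Datalog. If it is, every member receives a homomorphism from a member whose tree-width is below a computable bound [2, 3, 12], and we proceed as in Theorem 13. If it is not, the answer is negative, since path unions are definable in Datalog. ∎

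## 5 Undecidability

We now show that each hypothesis of Theorem 13 is needed. All the reductions use one device, in the manner of Greibach's theorem on formal languages.

A *test* is a program $\Gamma_0$ with two propositions $\mathit{good}$ and $\mathit{bad}$, none of whose clauses concludes a nominal equation. It is *tight* if, for every description $F$,
$$\Gamma_0\cup F\models\exists x\cdot\mathit{good}(x)\quad\text{implies}\quad\Gamma_0\cup F\models\exists x\cdot\mathit{bad}(x).$$
Add a modality $\eta$, unary nominal relations $\mathit{first},\mathit{safe},\mathit{last}$, and propositions $\mathit{reach},\mathit{goal}$, all new. Let $\Gamma_0^+$ extend $\Gamma_0$ with
$$\begin{aligned}
&\mathit{first}(x)\Rightarrow\mathit{reach}(x), &&\mathit{reach}(x)\wedge\mathit{safe}(x)\wedge\eta(x,y)\Rightarrow\mathit{reach}(y),\\
&\mathit{bad}(x)\Rightarrow\mathit{goal}(o), &&\mathit{good}(x)\wedge\mathit{reach}(y)\wedge\mathit{last}(y)\Rightarrow\mathit{goal}(o).
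\end{aligned}$$
This program has the same basis as $\Gamma_0$, and it is frame-preserving if $\Gamma_0$ is.

**Lemma 15 (Tests).**

1. *If $\Gamma_0$ is tight and $(\Gamma_0,\exists x\cdot\mathit{bad}(x))$ is rewritable, then so is $(\Gamma_0^+,\mathit{goal}(o))$.*
2. *If $\Gamma_0$ is not tight, then $(\Gamma_0^+,\mathit{goal}(o))$ is not rewritable.*

*Proof.*

[1] Let $F$ be a description, and let $F_0$ be its part without the new relations. If $\Gamma_0\cup F_0\models\exists x\cdot\mathit{bad}(x)$, then $\Gamma_0^+\cup F\models\mathit{goal}(o)$. Otherwise, by tightness and Theorem 1, both $\mathit{good}$ and $\mathit{bad}$ are empty in the initial model of $\Gamma_0\cup F_0$. Making $\mathit{goal}$ empty and the other new symbols total gives a model of $\Gamma_0^+\cup F$. Hence the given rewriting also serves for $(\Gamma_0^+,\mathit{goal}(o))$.

[2] Let $F$ witness that $\Gamma_0$ is not tight, and suppose that $R$ is a rewriting. Choose $n$ larger than the number of conjuncts of every member of $R$. With new constants $c_0,\dots,c_n$, put
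$$F'=F\cup\{\mathit{first}(c_0),\mathit{last}(c_n)\}\cup\{\mathit{safe}(c_i),\ \eta(c_i,c_{i+1})\mid i<n\}.$$
Then $\Gamma_0^+\cup F'\models\mathit{goal}(o)$, so some $r\in R$ holds in $W^{F'}$. Actions do not inspect unary relations, so a satisfying assignment leaves some fact $\mathit{safe}(c_i)$ unused. Remove that fact to obtain $F''$. Then $F''\models r$, and hence $\Gamma_0^+\cup F''\models\mathit{goal}(o)$.

Now take the initial model of $\Gamma_0\cup F$ over the signature extended with the $c_j$. Unused constants do not affect entailment, so $\mathit{bad}$ is empty in it. The $c_j$ denote distinct worlds, because they do so in some model: take the nominal terms modulo the equations of $F$, one-element data sorts, and total relations.

Expand the initial model by interpreting the new nominal relations as listed in $F''$, with $\mathit{reach}=\{c_0,\dots,c_i\}$ and $\mathit{goal}$ empty. This is a model of $\Gamma_0^+\cup F''$, a contradiction. ∎

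**Theorem 16 (Dichotomy).** *Fix a finite basis with a nominal constant, and let the relation symbols be part of the input. Rewritability of frame-preserving programs and queries over that basis is decidable if and only if the basis is static. For unrestricted programs, it is undecidable over every such basis.*

*Proof.* The static case is Theorem 13. In each remaining case we construct tests for which tightness is undecidable, and for which $(\Gamma_0,\exists x\cdot\mathit{bad}(x))$ is rewritable whenever the test is tight. Lemma 15 then applies.

**[Condition 1 of Definition 3 fails]** Let $s(x)=f(x,\dots,x)$, where $f$ is a nominal operation that is not a constant. Take an instance $(u_i,v_i)_i$ of Post's correspondence problem, with non-empty words over $\{0,1\}$. We use modalities $\mu,\mathit{left},\mathit{right}$, unary nominal relations $P_0,P_1,P_\#$, and propositions $\mathit{on},p$. For a word $u=a_0\cdots a_{\ell-1}$, abbreviate
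$$u\langle x\rangle=\textstyle\bigwedge_{j<\ell}P_{a_j}(s^j(x)),\qquad
\mathit{ptr}(z,x,y)=\mathit{left}(z,x)\wedge\mathit{right}(z,y)\wedge\mathit{on}(x)\wedge\mathit{on}(y).$$
The test has the following clauses, for all $i$, all distinct letters $a,b$, and $\lambda\in\{\mathit{left},\mathit{right}\}$:
$$\begin{aligned}
&\mathit{on}(o),\qquad \mathit{on}(x)\wedge\mu(x,s(x))\Rightarrow\mathit{on}(s(x)),\\
&u_i\langle o\rangle\wedge v_i\langle o\rangle\wedge\mathit{ptr}(z,s^{|u_i|}(o),s^{|v_i|}(o))\Rightarrow p(z),\\
&p(z)\wedge\mathit{ptr}(z,x,y)\wedge u_i\langle x\rangle\wedge v_i\langle y\rangle\wedge\mathit{ptr}(z',s^{|u_i|}(x),s^{|v_i|}(y))\Rightarrow p(z'),\\
&p(z)\wedge\mathit{ptr}(z,x,y)\wedge P_\#(x)\wedge P_\#(y)\Rightarrow\mathit{good}(z),\\
&P_a(x)\wedge P_b(x)\Rightarrow\mathit{bad}(x),\qquad
\lambda(z,x)\wedge\lambda(z,y)\wedge(\mu;\mu^*)(x,y)\Rightarrow\mathit{bad}(z).
\end{aligned}$$
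The test is propositional, so Fact 4 applies. The hypotheses in the last line are nominal, and their existential closures form a rewriting for $\exists x\cdot\mathit{bad}(x)$. We show that the test fails to be tight exactly when the instance has a solution.

Suppose that $\mathit{good}$ is derived somewhere on $W^F$ and $\mathit{bad}$ nowhere. The worlds satisfying $\mathit{on}$ lie on a $\mu$-walk $o,s(o),s^2(o),\dots$, so any two distinct ones are related by $\mu;\mu^*$ in some order. Hence each $z$ has at most one pair $(x,y)$ with $\mathit{ptr}(z,x,y)$.

By induction on derivations, $p(z)$ then yields a non-empty sequence of indices, with concatenations $U$ and $V$, such that
$$U\langle o\rangle,\qquad V\langle o\rangle,\qquad\mathit{ptr}(z,s^{|U|}(o),s^{|V|}(o)).$$
A derivation of $\mathit{good}$ thus gives both $(U\#)\langle o\rangle$ and $(V\#)\langle o\rangle$. No world carries two letters, so $U=V$.

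Conversely, let a solution spell the word $U$. Let $F$ contain the atoms of $(U\#)\langle o\rangle$ and the facts $\mu(s^j(o),s^{j+1}(o))$ for $j<|U|$. For each non-empty prefix of the solution, with concatenations $U'$ and $V'$, add a new constant $c$ and the facts $\mathit{left}(c,s^{|U'|}(o))$ and $\mathit{right}(c,s^{|V'|}(o))$. Then $\mathit{good}$ is derived on $W^F$ and $\mathit{bad}$ is not.

**[Condition 2 fails]** Take a ground hybrid term of rigid sort $d$ that contains a flexible symbol. Replace all its nominal arguments by a variable, obtaining a term $\tau(x)$. In every hybrid-term model, the map $w\mapsto\tau(w)$ is injective.

Take a context-free grammar in Chomsky normal form, without the empty word, with terminals $a,b$ and start symbol $A_0$. Regard the terminals as modalities. For each non-terminal $A$, introduce a rigid binary relation $\hat A$ on $d$, and write $A(x,y)$ for $\hat A(\tau(x),\tau(y))$. The test has the clause $c(x,y)\Rightarrow A(x,y)$ for each production $A\to c$, and the clause $A'(x,y)\wedge A''(y,z)\Rightarrow A(x,z)$ for each production $A\to A'A''$. With a unary nominal relation $\mathit{end}$, it also has
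$$\big((a+b);(a+b)^*\big)(o,y)\wedge\mathit{end}(y)\Rightarrow\mathit{good}(y),\qquad
\mathit{good}(y)\wedge A_0(o,y)\Rightarrow\mathit{bad}(y).$$

If the grammar generates all non-empty words, then $\exists x\cdot\mathit{good}(x)$ and $\exists x\cdot\mathit{bad}(x)$ are both entailed exactly when the hypothesis of the first displayed clause is satisfiable in $W^F$. The test is then tight and has the required rewriting.

If the grammar omits a non-empty word, let $F$ describe a path from $o$ that spells this word, with $\mathit{end}$ at its last world. In the hybrid-term model over $W^F$, let $\hat A$ relate $\tau(w)$ to $\tau(w')$ when the subpath from $w$ to $w'$ is generated by $A$. Let $\mathit{good}$ hold at the last world and $\mathit{bad}$ nowhere. By injectivity of $\tau$, this satisfies the test, which is therefore not tight. Tightness is thus universality of the grammar, which is undecidable.

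**[Condition 3 fails]** Some rigid sort $d$ repeats along a branch of a ground $\Sigma^r$-term. Hence there is a $\Sigma^r$-term $h(x)\neq x$ of sort $d$ whose only variable $x$ has sort $d$. Let $e$ be a smallest ground $\Sigma^r$-term of that sort. On ground $\Sigma^r$-terms, $h$ is injective and omits $e$, so the terms $h^n(e)$ serve as numerals.

Given a two-counter machine, introduce a rigid binary relation $J_i$ for each instruction, and the clause $J_0(e,e)$. An increment, a decrement, and a zero test of the first counter become, respectively,
$$J_i(x,y)\Rightarrow J_j(h(x),y),\qquad J_i(h(x),y)\Rightarrow J_j(x,y),\qquad J_i(e,y)\Rightarrow J_j(e,y).$$
Treat the second counter likewise, and add $\mathit{good}(o)$ and $J_{\mathrm{halt}}(x,y)\Rightarrow\mathit{bad}(o)$.

If the machine halts, then $\mathit{bad}(o)$ is always entailed. The test is tight, with rewriting $\{o=o\}$. Otherwise, interpret the $J_i$ in a hybrid-term model by the reachable machine configurations. This gives a model with $\mathit{bad}$ empty, so the test is not tight.

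**[Unrestricted programs]** Use the grammar test above, with each non-terminal taken as a modality. The argument is the same, and no data symbols are needed. ∎

## 6 Related work

The logic, its initial models and Herbrand's theorem are due to Găină and Ţuţu [17], who went on to give a complete calculus for Horn clauses [18]. These results concern entailment from a given program. To our knowledge, the replacement of a program by actions has not been studied in this setting.

The closest results concern rewriting into queries without recursion. This boundedness problem is decidable for monadic Datalog [8] and for guarded logics [4]. First-order definability is decidable for finite-domain constraint satisfaction problems [19]. Feier, Kuusisto and Lutz [13] decide rewritability of monadic disjunctive Datalog into first-order logic and into monadic Datalog. Lutz and Sabellek [20] treat rewritability into linear Datalog for the description logic $\mathcal{EL}$. Rewriting into unions of conjunctive queries is the case $\Lambda=\emptyset$ of Theorem 10. We take from this literature, in particular [4], the strategy of passing to tree-like structures and then to a boundedness problem on trees.

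For regular path queries as the target, sufficient syntactic conditions are known for some description logics [10], and regular families of caterpillar obstructions are studied in [11]. We know of no earlier decision procedure for the problems in Corollary 14. When the input is already a union of conjunctive regular path queries, one can decide boundedness [1] and semantic tree-width [14], and minimize the number of atoms [15]. The approximations in the last two works also use finitely many languages derived from the input, as Lemma 6 does, but there the target width or size is given. Here the existence of any bound is the question, and Proposition 9 is what makes it expressible on trees.

Two further ingredients have earlier sources. Finite-index equivalences for homomorphism-closed MSO classes are central to Bodirsky, Knäuer and Rudolph [5]. Closure under least common ancestors, with the resulting bound on the neighbours of a component, is standard in protrusion decompositions [16]. On the negative side, the encodings of grammars and counter machines by Horn clauses are classical.

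## 7 Conclusions and further work

We have determined over which finite bases with a nominal constant one can decide whether a frame-preserving Horn program can be traded for actions. Arbitrary local data and arbitrary actions in hypotheses are compatible with decidability. Operations on worlds, shared terms that depend on worlds, and infinitely many shared ground terms each destroy it. The positive result comes from a covering theorem that also applies to Datalog and to constraint satisfaction.

We have not determined the complexity. The procedure given here uses MSO types and is not elementary as it stands, whereas boundedness of monadic Datalog is 2EXPTIME-complete [4, 8]. A second question concerns actions with arbitrarily nested tests. Their witnesses are trees rather than walks, so both the nesting depth and the number of variables would have to be bounded.

## References

1. P. Barceló, D. Figueira, M. Romero. Boundedness of conjunctive regular path queries. *ICALP*, 2019.
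2. L. Barto. The collapse of the bounded width hierarchy. *J. Log. Comput.* 26(3), 2016.
3. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61(1), 2014.
4. M. Benedikt, B. ten Cate, T. Colcombet, M. Vanden Boom. The complexity of boundedness for guarded logics. *LICS*, 2015.
5. M. Bodirsky, S. Knäuer, S. Rudolph. Datalog-expressibility for monadic and guarded second-order logic. *ICALP*, 2021. arXiv:2010.05677.
6. S. Chaudhuri, M. Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *J. Comput. Syst. Sci.* 54(1), 1997.
7. T. Colcombet, C. Löding. Regular cost functions over finite trees. *LICS*, 2010.
8. S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Y. Vardi. Decidable optimization problems for database logic programs. *STOC*, 1988.
9. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
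10. M. M. Dimartino, A. Calì, A. Poulovassilis, P. T. Wood. Query rewriting under linear EL knowledge bases. *RR*, 2016.
11. P. L. Erdős, C. Tardif, G. Tardos. Caterpillar dualities and regular languages. *SIAM J. Discrete Math.* 27(3), 2013. arXiv:1203.1347.
12. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.* 28(1), 1998.
13. C. Feier, A. Kuusisto, C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Log. Methods Comput. Sci.* 15(2), 2019. arXiv:1701.02231.
14. D. Figueira, R. Morvan. Approximation and semantic tree-width of conjunctive regular path queries. *ICDT*, 2023.
15. D. Figueira, R. Morvan, M. Romero. Minimizing conjunctive regular path queries. *PODS*, 2025.
16. F. V. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. *FOCS*, 2012.
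17. D. Găină, I. Ţuţu. Horn clauses in hybrid-dynamic first-order logic. arXiv:1905.04146, 2019.
18. D. Găină, I. Ţuţu. Birkhoff completeness for hybrid-dynamic first-order logic. *TABLEAUX*, 2019.
19. B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.* 3(4), 2007.
20. C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artif. Intell.* 308, 2022.
21. J. L. Reutter, M. Romero, M. Y. Vardi. Regular queries on graph databases. *Theory Comput. Syst.* 61(1), 2017.
22. S. Rudolph, M. Krötzsch. Flag & check: data access with monadically defined queries. *PODS*, 2013.
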